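# On the Price of Dropping Pessimism in Caching and Model Multiplexing

Claude

*Autonomous unpublished manuscript*

## Abstract

A system that combines a response cache with a model multiplexer observes a cost only when it pays it. The Least Expected Cost (LEC) algorithm of Zhu et al. (2023) therefore subtracts a confidence bound from every cost estimate. We ask what is lost if this pessimism is dropped and plain sample means are used. The regret becomes linear, since an overestimate may never be corrected. We show that the expected cost nevertheless stays within a universal constant factor of the optimum.

For known query frequencies and costs in $[B_1,B_2]$, the worst-case long-run ratio to the optimal cost is exactly $2\sqrt{B_2}/(\sqrt{B_1}+\sqrt{B_2})\le 2$. The upper bound holds for any number of queries, models and cache slots. When the frequencies are also learned, the ratio is at most $3$. Both bounds have finite-horizon versions. When responses have variable sizes and the resulting knapsack problem is solved exactly, the worst-case ratio is instead logarithmic in the number of queries.

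## 1 Introduction

Caching and model multiplexing are two basic ways to reduce the cost of serving large language models. The cache answers repeated queries for free, and the multiplexer sends each remaining query to the model expected to be cheapest. Zhu et al. (2023) showed that the two can be learned jointly with $\tilde O(\sqrt T)$ regret. Their algorithm uses lower confidence bounds on the costs, which depend on the cost range and the horizon.

The simpler choice is to keep a running average of the observed costs. We call this algorithm *plug-in LEC*. Its analysis faces three difficulties:

- **Overestimates can be permanent.** A cheap query that once produced an expensive response may stay in the cache, where it is never measured again. A good model may be abandoned in the same way.
- **Overestimates can be large.** For a cost with mean $\mu$, the largest running average can have expectation of order $\mu\log(B_2/\mu)$. Bounding the estimation errors one by one therefore gives no constant factor.
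- **The errors interact.** The multiplexer determines the costs seen by the cache. The cache, together with the frequency estimates, determines the data seen by the multiplexer.

We bound the ratio between the long-run expected cost of plug-in LEC and the optimal cost as follows.

| Setting | Worst-case ratio |
|---|---|
| Equal sizes, known frequencies | exactly $2\sqrt{B_2}/(\sqrt{B_1}+\sqrt{B_2})$ |
| Equal sizes, learned frequencies | at least the value above, and at most $3$ |
| Variable sizes, exact knapsack, arbitrary cost range | $\Theta(\log\lvert\mathcal Q\rvert)$ |

In the first row, caching alone and multiplexing alone each attain the worst case, so their losses do not compound. For comparison, frequency-only caching can lose a factor $B_2/B_1$ (Zhu et al., 2023). When $B_2/B_1=100$, the first row equals $20/11$.

Section 2 defines the problem. Sections 3 and 4 treat known and learned frequencies. Section 5 treats variable sizes and gives a simple repair of the estimator. All proofs are in the appendix.

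### 1.1 Related work

**Caching with unknown costs.** Liu et al. (2025) and Yang et al. (2025) sharpen the analysis of Zhu et al. (2023), and the latter handle variable sizes with a knapsack solver. Atalar et al. (2026) study semantic caching, and Levy et al. (2024) study weighted paging with unknown weights. These works design algorithms that account for uncertainty in the costs. Our subject is the algorithm that ignores it.

**Greedy algorithms for bandits.** The persistence of unlucky estimates is known as the hot stove effect (Denrell and March, 2001). Banihashem et al. (2023) bound the probability that greedy learning fails, and Slivkins et al. (2025) characterize when its regret is linear. Sublinear regret is known under diverse contexts (Kannan et al., 2018; Bastani et al., 2021) and with many near-optimal arms (Bayati et al., 2020; Jedor et al., 2021). Zhou et al. (2026) study greedy policies over finite horizons and show that they commit to a single arm. We know of no earlier constant-factor guarantee that holds on all instances, even for the $K$-armed bandit with nonnegative costs.

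**Techniques.** Analyzing greedy play through the extreme values of the sample mean is an idea used by Bayati et al. (2020) and Jedor et al. (2021). It is related to the prevailing charge of Weber (1992). The leave-one-out threshold in Lemma 4 is the device used to prove that priority sampling is unbiased (Duffield et al., 2007). Base exchanges were used to decompose regret by Kveton et al. (2014), and the cyclic-shift argument in Lemma 5 is classical (Spitzer, 1956).

## 2 Formulation

### 2.1 Caching with model multiplexing

Queries $q_1,q_2,\dots$ are drawn independently from a distribution $P$ with full support on a finite set $\mathcal Q$. There are $K$ models and a cache with $L<|\mathcal Q|$ slots. We exclude the case $K=1$, $L=0$, in which there is no decision to make.

A cache hit is free and reveals no cost. Processing query $q$ with model $k$ incurs and reveals an independent sample of a cost $C_e\in[B_1,B_2]$, where $e=(q,k)$ and $0\le B_1<B_2$. We write
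$$\mathcal E=\mathcal Q\times[K],\qquad P(e)=P(q),\qquad \mu_e=\mathbb E[C_e],\qquad v_e=P(e)\mu_e .$$

A cache $\mathcal L$ and a multiplexer $\pi:\mathcal Q\to[K]$ determine the *service set* $A=\{(q,\pi(q)):q\notin\mathcal L\}$. Its expected cost per round is $v(A)=\sum_{e\in A}v_e$. Let $A^\star$ be an optimal service set with a full cache, and let $\mathsf{OPT}=v(A^\star)$. If an algorithm uses $A_t$ in round $t$, we define
$$\mathsf{Cost}(T)=\sum_{t=1}^T\mathbb E[v(A_t)],\qquad \mathsf{Regret}(T)=\mathsf{Cost}(T)-T\cdot\mathsf{OPT}.$$
When $\mathsf{OPT}>0$, we also define
$$\mathsf{Ratio}=\limsup_{T\to\infty}\frac{\mathsf{Cost}(T)}{T\cdot\mathsf{OPT}}.$$

### 2.2 The plug-in algorithm

Let $\hat c_t(e)$ be the mean of the costs observed for $e$ in rounds $1,\dots,t$, or $B_1$ if there are none. We consider two frequency estimates, both with $\hat P_0=0$.

- With *learned frequencies*, $\hat P_t$ is the empirical distribution of $q_1,\dots,q_t$.
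- With *known frequencies*, $\hat P_t(q)=P(q)$ if $q$ has appeared by round $t$, and $\hat P_t(q)=0$ otherwise. The algorithm never uses the frequency of an unseen query.

**Algorithm 1 (Plug-in LEC).** Start with an empty cache. In round $t$:

1. Receive $q_t$ and update $\hat P_t$. If $q_t$ is cached, return the stored response and end the round.
2. Process $q_t$ with a model $\pi_t(q_t)\in\arg\min_k\hat c_{t-1}(q_t,k)$, and update $\hat c_t$.
3. If the cache has a free slot, insert $q_t$.
4. Otherwise give each query the score $\hat P_t(q)\min_k\hat c_t(q,k)$. If $q_t$ outscores the lowest-scoring cached query, replace that query with $q_t$.

Ties are broken by any fixed rule. With two models and learned frequencies, this is Algorithm 2 of Zhu et al. (2023) with the confidence terms removed.

For the analysis, we draw an infinite sequence of costs for each $e$ in advance and reveal it in order. Let $\bar c_{e,n}$ be the mean of its first $n$ entries, with $\bar c_{e,0}=B_1$. Define
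$$M_e=\sup_{n\ge1}\bar c_{e,n}.$$
The variables $M_e$ are independent of each other and of the queries.

## 3 Plug-in Caching and Multiplexing with Known Frequencies

### 3.1 Long-run setting

We first identify the problem that the algorithm solves in the limit.

**Theorem 1.** *Suppose the frequencies are known. Almost surely, every service set that Algorithm 1 uses infinitely often is optimal for the population problem in which each $\mu_e$ is replaced by $M_e$.*

The proof is in Appendix B. The algorithm sees only finitely many samples of the pairs it abandons, yet it ends up ranking all pairs by the peaks of their entire sample-mean paths.

### 3.2 Finite sample setting

Let
$$\mathsf{dev}=\sum_{e\in A^\star}P(e)\,\mathbb E[(C_e-\mu_e)_+].$$
This quantity is at most $\mathsf{OPT}$. It involves only the costs that the optimal policy pays.

**Theorem 2.** *Suppose the frequencies are known. For every $T\ge1$, Algorithm 1 satisfies*
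$$\mathsf{Regret}(T)\le\Big(\sqrt{T\cdot\mathsf{dev}}+\sqrt{K|\mathcal Q|B_2(3+\ln T)}\Big)^2 .$$
*Consequently,*
$$\mathsf{Ratio}\le1+\frac{\mathsf{dev}}{\mathsf{OPT}}\le\frac{2\sqrt{B_2}}{\sqrt{B_1}+\sqrt{B_2}}.$$
*For every $B_1<B_2$ the last constant is best possible. This is already true for $(|\mathcal Q|,K,L)=(1,2,0)$, and for $(|\mathcal Q|,K,L)=(2,1,1)$.*

The proof is in Appendix C. Informally, an optimal pair $e$ is replaced by an alternative of cost $x$ only if its own estimated cost reaches $x$. This has probability at most $v_e/x$, so the expected damage is at most $v_e$, whatever the value of $x$.

With one query and no cache, Theorem 2 says that the greedy algorithm is asymptotically a $2$-approximation for $K$-armed bandits with nonnegative costs. The use of the sample mean matters. If the most recent cost is used as the estimate, the two-model example in Appendix C is trapped with probability one, and the ratio approaches $B_2/B_1$.

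## 4 Plug-in Caching and Multiplexing with Learned Frequencies

With learned frequencies, the argument for Theorem 1 no longer applies. A fluctuation of $\hat P_t$ can evict an overestimated query, which is then measured again. Which overestimates survive now depends on the whole history, so the survivors need not be independent. We handle this by letting an adversary who sees all the samples choose the survivors.

**Theorem 3.** *Suppose the frequencies are learned. For every $T\ge1$ and $\epsilon\in(0,1)$, Algorithm 1 satisfies*
$$\mathsf{Cost}(T)\le\frac{3}{(1-\epsilon)^3}\,T\cdot\mathsf{OPT}+\frac{6K|\mathcal Q|B_2}{\epsilon^2}.$$
*In particular, $\mathsf{Ratio}\le3$.*

The proof is in Appendix D. The additive term does not depend on $T$, $B_1$ or the smallest frequency. The one-query lower bound of Theorem 2 applies here as well.

The pessimistic algorithm of Zhu et al. (2023) is better in the long run, but it satisfies no inequality of this form with universal constants. Take one query, no cache, $B_1=1$ and $B_2=T$, with deterministic costs $1$ for the small model and $\sqrt T$ for the large one. Both lower confidence bounds stay at $B_1$, and their rule breaks ties in favor of the large model. It pays order $T^{3/2}$, whereas the bound of Theorem 3 is $O(T)$.

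## 5 Generalization to Variable Size Cache

Now let query $q$ occupy a known size $S(q)$, and require $\sum_{q\in\mathcal L}S(q)\le L$. The *plug-in knapsack algorithm* recommends a feasible service set $A_t$ that minimizes $\sum_{e\in A}\hat P_{t-1}(e)\hat c_{t-1}(e)$.

Following Yang et al. (2025), it evicts the queries outside the recommended cache, and stores a recommended query when that query is processed. We charge it $v(A_t)$, the cost of its recommendation. The cost actually paid can only be larger.

**Theorem 4.** *With known or learned frequencies, the plug-in knapsack algorithm has $\mathsf{Ratio}\le8+4\ln|\mathcal Q|$. Conversely, whenever $8$ divides $|\mathcal Q|$, there is an instance with one model and known uniform frequencies on which $\mathsf{Ratio}\ge\frac1{12}\ln(|\mathcal Q|/8)$.*

The proof is in Appendix E. The logarithm comes from the $1/x$ tail of $M_e$, and a small change of estimator removes it. Given $n$ observations, the *$j$-trimmed estimate* discards the $j$ largest, divides the sum of the rest by $n$, and raises the result to $B_1$ if it is smaller. It uses neither $B_2$ nor $T$.

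**Proposition 1.** *With $j$-trimmed estimates, $j\ge1$, we have $\mathsf{Ratio}\le1+1/j$ in each setting above. With equal sizes and known frequencies, $\mathsf{Ratio}\le1+j^j/(j+1)^{j+1}$.*

The proof is in Appendix F. In the setting of Theorem 2, discarding one observation per pair lowers the bound from $2$ to $5/4$.

## 6 Conclusions

For equal-size responses, dropping pessimism from joint caching and multiplexing costs at most a small constant factor in expectation. Two questions remain open:

- **The exact constant for learned frequencies.** Over all cost ranges it lies between $2$ and $3$. The remark after Lemma 6 shows that our adversarial relaxation cannot give less than $9/4$.
- **Shared cost predictors.** Our proofs use the independence of the tabular estimates, which a predictor shared across queries would not have.

# Appendix

## A Preliminaries

**The matroid.** With equal sizes, the service sets of full caches are the sets of $|\mathcal Q|-L$ pairs with distinct queries. These are the bases of a matroid on $\mathcal E$, namely a truncated partition matroid. Since $K\ge2$ or $L\ge1$, no element lies in every base.

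We write $r$ for rank, $\mathrm{cl}$ for span, and $g(w)$ for the minimum of $w(A)$ over bases $A$. Thus $\mathsf{OPT}=g(v)$. We use the following standard facts (Schrijver, 2003, Chapters 39–40).

- **(M1)** If $A$ is a minimum base for $w$, then $A\cap\{w\le x\}$ spans $\{w\le x\}$, and likewise with strict inequalities. Hence no element of $A$ is spanned by strictly lighter elements. For $w\ge0$ we have $g(w)=\int_0^\infty\big(r(\mathcal E)-r(\{w<x\})\big)dx$.
- **(M2)** For a base $A$, $f\in A$ and $e\notin A$, the set $A-f+e$ is a base exactly when $f$ lies on the unique circuit in $A+e$. The base $A$ is minimum exactly when $w_f\le w_e$ for all such pairs.
- **(M3)** For bases $A,A'$ there is a bijection $\phi:A'\setminus A\to A\setminus A'$ such that each $A-\phi(e)+e$ is a base (Brualdi, 1969).

**Maximal inequalities.** The strong law gives $M_e\ge\mu_e$ almost surely. The sample means form a reverse martingale. Doob's inequality, applied to $\bar c_{e,n}$ and to $(\bar c_{e,n}-\mu_e)_+$, gives for all $x>0$
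$$x\,\mathbb P(M_e\ge x)\le\mu_e,\qquad x\,\mathbb P(M_e-\mu_e\ge x)\le\mathbb E[(C_e-\mu_e)_+].\tag{1}$$

**The algorithm.** Let $w_t(e)=\hat P_{t-1}(e)\hat c_{t-1}(e)$, and let $n_t(e)$ be the number of observations of $e$ before round $t$. Call round $t$ *full* if the cache is full at its start. The first lemma is the analogue of Lemma 2 of Zhu et al. (2023).

**Lemma 1.** *In every full round of Algorithm 1, $A_t$ is a minimum base for $w_t$.*

*Proof.* The multiplexer picks a lightest pair for each query, so it suffices to show that the cache holds $L$ queries of highest score. When the cache first becomes full, it contains every query seen so far, and all others have score zero. In each later round only the score of $q_t$ changes, up to a factor common to all queries. On a hit this score does not decrease. On a miss, step 4 restores the order. ∎

**Lemma 2.** *Let $h_{e,n}\ge0$ be any functions of the cost sequences. Under Algorithm 1,*
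$$\mathbb E\sum_{t=1}^T\sum_{e\in A_t}P(e)\,h_{e,n_t(e)}\le\sum_{e\in\mathcal E}\sum_{n=0}^{T-1}\mathbb E[h_{e,n}].$$

*Proof.* The query $q_t$ is independent of the earlier queries and of the cost sequences. For $e=(q,k)$ we may therefore replace $P(e)$ by $\mathbf 1(q_t=q)$ on the left. Whenever $e\in A_t$ and $q_t=q$, the count $n_t(e)$ increases, so each value of $n$ is charged at most once. ∎

Finally, for both algorithms in this paper, an element that belongs to $A_t$ infinitely often is almost surely observed infinitely often. This follows from $P(q)>0$ and the conditional Borel–Cantelli lemma.

## B Proof of Theorem 1

Let $m_t(e)=\max_{s\le t}w_s(e)$.

**Lemma 3.** *With known frequencies, $A_t$ is a minimum base for $m_t$ in every full round.*

*Proof.* In any round $u$, at most one weight decreases. If one does, that pair has been observed before, so round $u$ is full and the pair belongs to the minimum base $A_u$.

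Suppose that $w_t(f)<m_t(f)=x$. Let $s<t$ be the last time with $w_s(f)=x$, and put $X_u=\{e\ne f:w_u(e)<x\}$. We claim that
$$f\notin\mathrm{cl}(X_u)\quad\text{for } s\le u\le t.\tag{2}$$

The weight of $f$ decreases in round $s$. Hence $f\in A_s$ and $X_{s+1}\subseteq X_s$, and (M1) gives (2) for $u=s$ and $u=s+1$.

Now assume (2) for some $u$ with $s<u<t$. If $X_{u+1}\subseteq X_u$, there is nothing to prove. Otherwise $X_{u+1}\subseteq X_u+e$ for some $e\in A_u$ with $w_u(e)\ge x$. Every element of $X_u+f$ is strictly lighter than $e$, so $e\notin\mathrm{cl}(X_u+f)$. Together with $f\notin\mathrm{cl}(X_u)$, this gives $r(X_u+e+f)=r(X_u)+2$. Thus $f\notin\mathrm{cl}(X_u+e)$, which proves (2).

To apply (M2), let $e\notin A_t$, and let $f\in A_t$ lie on the circuit in $A_t+e$. Every element of this circuit has $w_t$-weight at most $w_t(e)$. If $w_t(f)=m_t(f)$, then $m_t(f)\le w_t(e)$. Otherwise, the rest of the circuit spans $f$, so by (2) it contains an element of weight at least $m_t(f)$. In both cases $m_t(f)\le w_t(e)\le m_t(e)$. ∎

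Put $W_e=P(e)M_e$. The vectors $m_t$ increase to a limit $m_\infty\le W$. Suppose $A$ is used infinitely often. By Lemma 3, it is a minimum base for $m_\infty$. Its elements are observed infinitely often, so $m_\infty=W$ on $A$. For every base $A'$,
$$W(A)=m_\infty(A)\le m_\infty(A')\le W(A').$$
This proves the theorem. ∎

## C Proof of Theorem 2

**Upper bound.** We begin with two lemmas.

**Lemma 4.** *Let $Z_e\ge0$ be independent, with $z\,\mathbb P(Z_e\ge z)\le\rho_e$ for all $z>0$. If $A$ is any minimum base for $v+Z$, then*
$$\mathbb E[v(A)]\le\mathsf{OPT}+\sum_{e\in A^\star}\rho_e.$$

*Proof.* Write $u=v+Z$. Let $\tau_e$ be the smallest $x$ such that $\{f\ne e:u_f\le x\}$ spans $e$. It is finite and independent of $Z_e$.

Take $\phi:A^\star\setminus A\to A\setminus A^\star$ from (M3), and let $e\in A^\star\setminus A$. By (M1), $A\cap\{u\le u_e\}$ spans $e$, so $\tau_e\le u_e$. Also by (M1), $A\cap\{u\le\tau_e\}$ spans $e$. This set therefore contains the rest of the circuit in $A+e$, and in particular it contains $\phi(e)$. So $v_{\phi(e)}\le u_{\phi(e)}\le\tau_e$. Summing over $e$,
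$$v(A)-v(A^\star)\le\sum_{e\in A^\star}(\tau_e-v_e)_+\,\mathbf 1(Z_e\ge\tau_e-v_e).$$
Conditionally on $\tau_e$, the term for $e$ has expectation at most $\rho_e$. ∎

Let $M_{e,n}=\max_{1\le i\le n}\bar c_{e,i}$, with $M_{e,0}=0$.

**Lemma 5.** *For each $e$, we have $\sum_{n=0}^{T-1}\mathbb E[M_e-M_{e,n}]\le B_2(2+\ln T)$.*

*Proof.* One observation raises the sample mean by at most $B_2/i$ at step $i\ge2$. Hence $M_{e,i}-M_{e,i-1}\le B_2/i$, and this also holds for $i=1$.

If this increment is positive, then all proper partial sums of the first $i$ samples, centered at $\bar c_{e,i}$, are negative. At most one of the $i$ cyclic shifts has this property. Indeed, two such shifts would split the cycle into two arcs with negative sums, while the total is zero. By exchangeability, the increment is positive with probability at most $1/i$.

Its expectation is thus at most $B_2/i^2$. The sum in the lemma is at most $B_2\sum_{i\ge1}\min(i,T)/i^2\le B_2(2+\ln T)$. ∎

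Keep $W_e=P(e)M_e$, and fix $\lambda\in(0,1)$. Let $A'$ be a minimum base for $W-\lambda v$, or equivalently for $v+(W-v)/(1-\lambda)$. By (1) and Lemma 4,
$$\mathbb E[v(A')]\le\mathsf{OPT}+\frac{\mathsf{dev}}{1-\lambda}.$$

In a full round,
$$W(A_t)-\lambda v(A_t)\ge W(A')-\lambda v(A')\ge m_t(A_t)-\lambda v(A'),$$
where the last step uses $W\ge m_t$ and Lemma 3. Since $m_t(e)\ge P(e)M_{e,n_t(e)}$, we obtain
$$v(A_t)\le v(A')+\frac1\lambda\sum_{e\in A_t}P(e)\big(M_e-M_{e,n_t(e)}\big).$$

The rounds that are not full contain at most $L$ misses. They contribute at most $LB_2\le K|\mathcal Q|B_2$ to $\mathsf{Cost}(T)$. Summing over $t$ and applying Lemmas 2 and 5,
$$\mathsf{Regret}(T)\le\frac{T\cdot\mathsf{dev}}{1-\lambda}+\frac{K|\mathcal Q|B_2(3+\ln T)}{\lambda}.$$
Optimizing over $\lambda$ gives the stated regret bound.

By convexity, any cost $C\in[B_1,B_2]$ with mean $\mu$ satisfies
$$\mathbb E[(C-\mu)_+]\le\frac{(\mu-B_1)(B_2-\mu)}{B_2-B_1}\le\mu\,\frac{\sqrt{B_2}-\sqrt{B_1}}{\sqrt{B_2}+\sqrt{B_1}}.\tag{3}$$
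The second inequality rearranges to $(\mu-\sqrt{B_1B_2})^2\ge0$. This gives the bound on $\mathsf{Ratio}$.

**Lower bound.** Take $B_1<\mu<b<B_2$. Option 1 costs $B_2$ with probability $p=(\mu-B_1)/(B_2-B_1)$, and $B_1$ otherwise. Option 2 always costs $b$. The options are either two models for a single query with no cache, or two equally likely queries with one model and one slot.

With probability $p$, the first observation of option 1 is $B_2$. In the first case that model is then never used again. In the second case that query is cached forever. Either way, the algorithm eventually pays for option 2 in place of option 1. Hence
$$\mathsf{Ratio}\ge1+p\,\frac{b-\mu}{\mu}.$$
Let $b\uparrow B_2$ and take $\mu=\sqrt{B_1B_2}$, or let $\mu\downarrow0$ if $B_1=0$. This matches (3). ∎

## D Proof of Theorem 3

The main step is the following lemma. In it, $w$ may depend on $W$ in an arbitrary way.

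**Lemma 6.** *Consider a matroid in which no element lies in every base. Let $v\ge0$ be fixed weights and let $\alpha\ge1$. Let $W_e\ge0$ be independent, with $\mathbb P(W_e\ge x)\le v_e/x$ for all $x>0$. Let $w$ be any random vector with $0\le w\le W$, let $A$ be a minimum base for $w$, and put $I=\{f\in A:v_f\le\alpha w_f\}$. Then*
$$\mathbb E[v(I)]\le(1+\alpha+\alpha^2)\,g(v).$$

*Proof.* We may assume $v>0$, by replacing zero weights with $\eta$ and letting $\eta\downarrow0$. Increasing $W$ preserves $w\le W$. By coupling, we may therefore assume that the $W_e$ are independent with densities $v_e/x^2$ on $[v_e,\infty)$. They are then almost surely distinct.

Some base avoids the heaviest element, so $g(W)$ is at most $r(\mathcal E)$ times the second largest $W_e$. The latter has tail $O(x^{-2})$. Hence $\mathbb E[g(W)]<\infty$.

Fix a minimum base $A^\star$ for $v$. For $x>0$ define
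$$F_x=\{W<x\},\qquad V_x=\{v\le x\},\qquad N_x=V_x\setminus A^\star,\qquad R_x=V_x\setminus\mathrm{cl}(F_x).$$
Note that $F_x\subseteq V_x$. Let $r_x(X)=r(X\cup F_x)-r(F_x)$ be the rank after contracting $F_x$, and let
$$\nu(x)=|R_x|-r_x(R_x).$$

For a fixed set $X$, the function $x\mapsto r_x(X)$ is nonincreasing and eventually zero. It changes only when $x$ passes a value $y=W_e$, and it drops by one there exactly when
$$e\in\mathrm{cl}(F_y\cup X)\setminus\mathrm{cl}(F_y).\tag{4}$$

*Step 1: an identity.* Given deterministic sets $(D_y)_{y>0}$ increasing in $y$, let $H(D)$ be the set of $e$ that satisfy (4) with $y=W_e$ and $X=D_y$. We claim that
$$\mathbb E[W(H(D))]=\mathbb E\int_0^\infty\big|R_x\cap\mathrm{cl}(F_x\cup D_x)\big|\,dx.\tag{5}$$

Fix $e$ and condition on all the other weights. This determines the set
$$G=\{x\ge v_e:\ e\in\mathrm{cl}((F_x-e)\cup D_x)\setminus\mathrm{cl}(F_x-e)\}.$$
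We have $e\in H(D)$ exactly when $W_e\in G$, so $e$ contributes $\int_Gx\cdot v_e/x^2\,dx$ to the left side. It is counted on the right at level $x$ exactly when $x\in G$ and $W_e\ge x$, so there it contributes $\int_Gv_e/x\,dx$. This proves (5).

*Step 2: the integral of $\nu$.* Take $D_y=\mathcal E$. Then $H(D)$ is the minimum base for $W$, so (5) reads $\mathbb E[g(W)]=\mathbb E\int|R_x|\,dx$. Also $r_x(R_x)=r(V_x)-r(F_x)$, which integrates to $g(W)-g(v)$ by (M1). Subtracting,
$$\mathbb E\int_0^\infty\nu(x)\,dx=g(v).\tag{6}$$
Since $A^\star\cap V_x$ spans $V_x$, we have $r_x(R_x)\le|A^\star\cap R_x|$. It follows that
$$r_x(N_x)\le|R_x\setminus A^\star|\le\nu(x).\tag{7}$$

*Step 3: a set that depends only on $W$.* Let $H=H(D)$ for $D_y=N_{\alpha y}$. We show that
$$\mathbb E[W(H)]\le(1+\alpha)\,g(v).\tag{8}$$

The set $R_x\cap\mathrm{cl}(F_x\cup N_{\alpha x})$ has $r_x$-rank at most $r_x(N_{\alpha x})$. Its size exceeds its rank by at most $\nu(x)$, because size minus rank is monotone under inclusion. So its size is at most $\nu(x)+r_x(N_{\alpha x})$.

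Now follow $r_y(N_{\alpha x})$ as $y$ goes from $x$ to $\alpha x$. Since $N_{\alpha x}\subseteq N_{\alpha y}$, (4) shows that every drop is caused by an element of $H$. With (7), this gives
$$r_x(N_{\alpha x})\le\nu(\alpha x)+|\{e\in H:x\le W_e<\alpha x\}|.$$
The last term integrates to $(1-1/\alpha)W(H)$. By (5) and (6),
$$\mathbb E[W(H)]\le g(v)+\frac{g(v)}\alpha+\Big(1-\frac1\alpha\Big)\mathbb E[W(H)].$$
Since $W(H)\le g(W)$ is integrable, we can rearrange to obtain (8).

*Step 4: a pathwise comparison.* Let $J=I\setminus A^\star$. We show that $w(J)\le W(H)$. Fix $x>0$ and put $X=\{f\in J:w_f\ge x\}$.

We use the following consequence of submodularity. If $A_1$ and $A_2$ are disjoint subsets of $A$, and $Y\subseteq\mathrm{cl}(A_1)$, then
$$r(Y\cup A_2)=r(Y)+|A_2|.\tag{9}$$

By (M1), $F_x\subseteq\{w<x\}\subseteq\mathrm{cl}(A\cap\{w<x\})$. So (9) gives $r_x(X)=|X|$. There are therefore exactly $|X|$ elements $e$ with $y=W_e\ge x$ that satisfy (4).

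Fix one of them. Split $X$ into $X'=X\cap\{w\le y\}$ and $X''=X\setminus X'$. Since $w\le W$, the set $(F_y\cup X')+e$ lies in $\{w\le y\}$, and hence in $\mathrm{cl}(A\cap\{w\le y\})$. By (9) and (4),
$$r\big((F_y\cup X')+e\big)+|X''|=r\big((F_y\cup X)+e\big)=r(F_y\cup X)=r(F_y\cup X')+|X''|.$$
Thus $e\in\mathrm{cl}(F_y\cup X')$. Each $f\in X'$ lies outside $A^\star$ and has $v_f\le\alpha w_f\le\alpha y$. So $X'\subseteq N_{\alpha y}$, and therefore $e\in H$.

We have shown that $|\{f\in J:w_f\ge x\}|\le|\{e\in H:W_e\ge x\}|$ for every $x>0$. Integrating gives $w(J)\le W(H)$. Finally,
$$v(I)\le v(A^\star)+\alpha\,w(J)\le g(v)+\alpha W(H),$$
and (8) completes the proof. ∎

*Remark.* For $\alpha=1$, the constant in Lemma 6 cannot be below $9/4$. Take rank one, $v=(1,a,2a)$ with $a>1$, and the densities used above. Let $f$ be the element of largest $v_f$ subject to $v_f\le\min_eW_e$. Set $w_f=v_f$, and $w=W$ elsewhere. Then $\mathbb E[v(I)]=1+(a-1)/a+1/4$.

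We now prove the theorem. Put $\alpha=1/(1-\epsilon)$, and divide the elements of $A_t$ into three classes.

**Underestimated frequency.** These elements have $\hat P_{t-1}(e)<(1-\epsilon)P(e)$. The class contains all of $A_t$ when round $t$ is not full, because every uncached query is then unseen. Each query occurs at most once in $A_t$. By the Chernoff bound and $\sum_{n\ge0}\exp(-an)\le1+1/a$, the class contributes at most
$$\sum_qP(q)B_2\sum_{n\ge0}\exp\Big(-\frac{\epsilon^2nP(q)}2\Big)\le\frac{3|\mathcal Q|B_2}{\epsilon^2}.$$

**Underestimated cost.** These elements have $\hat c_{t-1}(e)<(1-\epsilon)\mu_e$. By Lemma 2 and the Chernoff bound for variables in $[0,B_2]$, they contribute at most
$$\sum_{e:\mu_e>0}\mu_e\sum_{n\ge0}\exp\Big(-\frac{\epsilon^2n\mu_e}{2B_2}\Big)\le\frac{3K|\mathcal Q|B_2}{\epsilon^2}.$$

**All other elements.** Condition on $q_1,\dots,q_{t-1}$. This fixes $\hat P_{t-1}$, and it fixes whether round $t$ is full. Put
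$$\hat v_e=\hat P_{t-1}(e)\mu_e,\qquad W_e=\hat P_{t-1}(e)M_e.$$
Each remaining element satisfies $\hat v_e\le\alpha w_t(e)$ and $v_e\le\alpha\hat v_e$. By (1) and Lemma 1, Lemma 6 applies in a full round to $\hat v$, $W$, $w_t$ and $A_t$. The conditional expected cost of this class is therefore at most
$$\alpha(1+\alpha+\alpha^2)\,g(\hat v)\le3\alpha^3\,\hat v(A^\star).$$

Since $\mathbb E[\hat v(A^\star)]\le\mathsf{OPT}$, summing over $t$ and over the three classes proves the theorem. ∎

## E Proof of Theorem 4

**Upper bound.** Let $n=|\mathcal Q|$ and $W_e=P(e)M_e$, and let $A^\star$ be an optimal feasible service set. Let $A$ be a set of largest $v(A)$ among those recommended infinitely often. By the reverse Fatou lemma,
$$\limsup_{T\to\infty}\mathsf{Cost}(T)/T\le\mathbb E[v(A)].\tag{10}$$

Each cost estimate either stops changing or converges to its mean. Hence $w_t$ converges almost surely to some $w_\infty\le W$. The set $A$ minimizes $w_\infty$, and $w_\infty=v$ on $A$. For every feasible $A'$, this gives
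$$v(A)\le v(A'\cap A)+W(A'\setminus A)\le W(A').\tag{11}$$

Taking $A'=A^\star$ yields
$$v(A)\le\mathsf{OPT}+\sum_{e\in A^\star\setminus A}\min(W_e,v(A)).$$
The truncation is valid because the inequality is trivial if any term is truncated. The terms with $W_e<v(A)/(2n)$ sum to at most $v(A)/2$.

For each $e\in A^\star$ that some feasible set avoids, let $A^e$ be a $v$-cheapest such set, and let $\beta_e=v(A^e)$. If $e\notin A$, then $\beta_e\le v(A)\le W(A^e)$ by (11). Summing over these elements $e$,
$$v(A)\le2\,\mathsf{OPT}+2\sum_e\min\big(W_e,W(A^e)\big)\,\mathbf 1\Big(W_e\ge\frac{\beta_e}{2n}\Big).$$

Terms with $\beta_e=0$ vanish, since then $W(A^e)=0$. For $0<a\le b$, (1) gives
$$\mathbb E[\min(W_e,b)\mathbf 1(W_e\ge a)]\le v_e\big(1+\ln(b/a)\big).$$
The variable $W(A^e)$ is at least $\beta_e$ and is independent of $W_e$. Moreover, $W(A^e)/\beta_e$ is at most the largest ratio $W_f/v_f$ over $f\in A^e$ with $v_f>0$. By (1) and a union bound,
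$$\mathbb E\Big[\ln\frac{W(A^e)}{\beta_e}\Big]\le\int_0^\infty\min\big(1,n\exp(-s)\big)\,ds=1+\ln n.$$

The term for $e$ thus has expectation at most $v_e(2+\ln2+2\ln n)$. Therefore $\mathbb E[v(A)]\le(8+4\ln n)\,\mathsf{OPT}$.

**Lower bound.** Let $d=|\mathcal Q|/2$, which is a multiple of $4$. We first choose a sequence of thresholds.

Let $\xi_{(1)}<\dots<\xi_{(d)}$ be the order statistics of $d$ independent standard exponential variables. Then $U_{(i)}=1-\exp(-\xi_{(i)})$ are uniform order statistics. Their spacings are exchangeable, so $U_{(i)}/i$ is a reverse martingale with mean $1/(d+1)$. By Doob's inequality, with probability at least $1/2$ we have $U_{(i)}<2i/d$ for all $i$. On this event, $\xi_{(i)}\le2U_{(i)}<4i/d$ for all $i\le d/4$.

Put $\theta_i=d/(4i)$ for $i\le d/4$. Extend this to a strictly decreasing positive sequence $\theta_1,\dots,\theta_d$, with the remaining terms so small that
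$$\mathbb P\big(\xi_{(i)}<1/\theta_i\text{ for all }i\le d\big)\ge2/5.\tag{12}$$
Let $\Theta_s=\theta_1+\dots+\theta_s$, with $\Theta_0=0$.

The instance has $B_1=0$, uniform frequencies, and two kinds of queries:

- There are $d$ *short* queries of size $1$. Each costs $1/p$ with probability $p$, and $0$ otherwise.
- There are $d$ *long* queries $b_1,\dots,b_d$. Query $b_s$ has size $s$ and deterministic cost $\Theta_s$.

The capacity is $1+2+\dots+d$. A cache is therefore feasible exactly when the uncached queries have total size at least $d$. We omit the common frequency factor $1/(2d)$ below. Leaving out all the short queries shows that $\mathsf{OPT}\le d$.

*Claim.* Suppose that all long queries have been observed and that exactly $s$ short queries have positive estimates. Suppose also that the $i$-th largest of these estimates exceeds $\theta_i$ for each $i\le s$. Then the unique recommendation leaves out the other $d-s$ short queries and, if $s\ge1$, the query $b_s$.

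To see this, suppose a feasible solution leaves out $a$ of the short queries with positive estimates. The long queries it leaves out must have total size at least $s-a$. Since $\Theta$ is strictly increasing and strictly concave, they cost at least $\Theta_{s-a}$. Equality holds only for $\{b_{s-a}\}$, or for the empty set when $a=s$. If $a\ge1$, the $a$ short queries cost more than $\theta_{s-a+1}+\dots+\theta_s$. The total is thus at least $\Theta_s$, with equality only for the stated solution. This proves the claim.

Let $G_i$ be the position of the first nonzero entry in the cost sequence of short query $i$. Let $t_0$ be the first round by which every long query has appeared. Its law does not depend on $p$. Let $\mathcal T_i$ be the interval of rounds from the $G_i$-th to the $(G_i+t_0)$-th arrival of short query $i$.

As $p\downarrow0$, the variables $pG_i$ converge in law to independent standard exponentials. By the law of large numbers, both endpoints of $\mathcal T_i$ equal $2dG_i(1+o(1))$ in probability. By (12), for small $p$ the following all hold with probability at least $1/3$:

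- The intervals $\mathcal T_i$ start after $t_0$.
- They are disjoint and are ordered as the $G_i$ are.
- The order statistics of the $G_i$ satisfy $1/(pG_{(i)})>\theta_i$ for all $i$.

On this event we apply the claim inductively. After $t_0$, short query $i$ stays uncached until it draws its first nonzero cost. At most $t_0$ of its earlier arrivals were hits, so this draw occurs during $\mathcal T_i$. Its estimate becomes $1/(pG_i)$, and it is cached and never observed again.

After all $d$ such draws, the service set is $\{b_d\}$ forever. Therefore
$$\mathsf{Ratio}\ge\frac{\Theta_d}{3d}\ge\frac1{12}\sum_{i\le d/4}\frac1i\ge\frac1{12}\ln\frac{|\mathcal Q|}8 .$$
This proves the theorem. ∎

## F Proof of Proposition 1

Fix a pair with mean $\mu$ and samples $c_1,c_2,\dots$. For $n>j$, let $\Sigma_n$ be the sum of the first $n$ samples without the $j$ largest. Let $\Pi_n$ be the average of $c_{i_0}c_{i_1}\cdots c_{i_j}$ over all tuples of distinct indices in $[n]$.

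Sum this product over one index at a time, starting with the last. Each inner sum omits at most $j$ samples, so it is at least $\Sigma_n$. There are at most $n^{j+1}$ tuples, and hence
$$\Pi_n\ge(\Sigma_n/n)^{j+1}.$$

The variable $\Pi_n$ is the conditional expectation of $c_1\cdots c_{j+1}$ given the unordered first $n$ samples and all later samples. It is therefore a nonnegative reverse martingale with mean $\mu^{j+1}$. Let $M'$ be the supremum of the trimmed estimates. Doob's inequality gives
$$\mathbb P(M'\ge x)\le(\mu/x)^{j+1}\qquad\text{for }x>\mu.\tag{13}$$

The trimmed estimates converge to $\mu$, so $M'\ge\mu$ almost surely. The arguments for (10) and (11) then apply to both algorithms, with $W_e=P(e)M'_e$. Integrating (13) gives $\mathbb E[M']\le(1+1/j)\mu$. Taking $A'=A^\star$ in (11) yields $\mathsf{Ratio}\le1+1/j$.

With equal sizes and known frequencies, the proof of Theorem 1 applies unchanged. The set $A$ in (10) is therefore a minimum base for $W$. By (13), for all $z>0$,
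$$z\,\mathbb P(M'-\mu\ge z)\le z\Big(\frac{\mu}{\mu+z}\Big)^{j+1}\le\frac{j^j}{(j+1)^{j+1}}\,\mu,$$
where the middle expression is largest at $z=\mu/j$. Lemma 4 now gives the second bound. ∎
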